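\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,a4wide,times,hyperref}

\newcommand{\bbE}{\mathbb{E}}\newcommand{\bbP}{\mathbb{P}}\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bTheta}{\bm{\Theta}}\newcommand{\bOmega}{\bm{\Omega}}\newcommand{\bGamma}{\bm{\Gamma}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}\newcommand{\bW}{\mathbf{W}}\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\bone}{\mathbf{1}}
\newcommand{\calK}{\mathcal{K}}\newcommand{\calL}{\mathcal{L}}\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\sfa}{\mathsf{a}}\newcommand{\sfb}{\mathsf{b}}\newcommand{\sfc}{\mathsf{c}}
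\newcommand{\sfd}{\mathsf{d}}\newcommand{\sfr}{\mathsf{r}}
\newcommand{\tu}{\mathrm{u}}\newcommand{\tU}{\mathrm{U}}
\newcommand{\ii}{\mathrm{i}}\newcommand{\td}{\mathrm{d}}
\newcommand{\ev}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{Tr}\DeclareMathOperator{\tp}{top}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{cor}{Corollary}

\title{Gaussian Comparison for Training Dynamics:\\ Removing the Perturbation and Expanding to All Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider first-order training algorithms on mixture data in finite dimensions. A comparison theorem of Panahi identifies a matrix-free surrogate with a perturbed version of such an algorithm. He conjectured that the perturbation is removed by continuing a parameter of the surrogate to $\sqrt{-1}$. We prove this conjecture for arbitrary covariances and almost surely continuous updates and test functions. We then compare the unperturbed algorithm with its dynamic mean-field (DMF) process to every order in the sample size $m$. For smooth updates and any $r$, the expectation of a smooth statistic is given, up to $o(m^{-r})$, by applying an explicit differential operator and averaging over the DMF process. The data need not be Gaussian, and the DMF kernels may be singular. As an application, the mean and variance of the training loss of a perceptron have complete expansions in $1/m$.
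\end{abstract}

\section{Introduction}
A training algorithm reuses its data at every step, so its iterates become correlated with the data in a complicated way. When the dimension $n$ and the sample size $m$ are both large, dynamic mean-field (DMF) theory replaces the data matrix by Gaussian noise and a memory term. This description is now rigorous in the limit \cite{CCM,Ger,DGPZ}, with error bounds of order $m^{-1/2}$ \cite{Ree,Bos}. Much less is known about what DMF theory leaves out, such as the finite-sample bias of the training loss or its variance over datasets.

Panahi \cite{Pan} approached this question through an exact comparison. His main theorem states that a surrogate system, with parameters $\sigma>0$ and $z\in\bbR$, has the same law as a \emph{perturbed} training algorithm. One of the perturbations has strength $\sqrt{(1+z^2)/m}$. No real $z$ removes it, and it changes expectations at order $1/m$, which is the order of the effects one wants to compute. Three questions are left open in \cite{Pan}: whether setting $z=\sqrt{-1}$ recovers the true algorithm (Claim 1 there), whether the DMF process can be refined to accuracy $m^{-r}$, and whether the theory extends beyond Gaussian data. Our contributions are as follows.
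\begin{enumerate}[wide, labelindent=0pt]
\item We extend the comparison theorem from $z^2\ge0$ to $z^2>-1$, and show that its boundary value is the unperturbed algorithm (Theorem \ref{thm:exact}). This proves Claim 1 of \cite{Pan} in every dimension and without differentiability. It requires the test function to be almost surely continuous, and we show that the claim is false for general measurable test functions.
\item We compare the unperturbed algorithm with the DMF process with error $o(m^{-r})$, for any $r$ (Theorem \ref{thm:expansion}). The result covers a class of smooth, possibly non-separable updates and any i.i.d.\ noise with finite moments. It needs no lower bound on the eigenvalues of the DMF kernels. To our knowledge, finite-size expansions around DMF theory for general nonlinear updates were previously only formal.
\item For row-wise updates we deduce a complete expansion in powers of $m^{-1/2}$, or of $1/m$ for symmetric noise, and identify the cumulants of the noise that can enter each coefficient (Corollary \ref{cor:series}). We apply it to the perceptron in Section \ref{sec:example}.
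\end{enumerate}

\section{Problem formulation}
We use the setting and most of the notation of \cite{Pan}.

\subsection{Data Model}
Each sample $i\in[m]$ belongs to a component $\zeta_i$ of a finite set $\calZ$, which determines its label. We condition on the $\zeta_i$ throughout. The samples are
\[
x_i=\hat x(\zeta_i)+R^{1/2}(\zeta_i)\,\bZ_{\cdot i}\in\bbR^n,
\]
where $R(\zeta)$ is positive semidefinite and $\bZ\in\bbR^{n\times m}$ has i.i.d.\ entries of mean zero and variance one. Let $\bX$ and $\hat\bX$ have columns $x_i$ and $\hat x(\zeta_i)$. For a matrix with rows or columns indexed by samples, the subscript $\zeta$ selects those with $\zeta_i=\zeta$. A random matrix is called \emph{standard} if its entries are independent $N(0,1)$.

\subsection{Training Algorithms}
For $l=1,\dots,L$ the algorithm forms queries $\theta(l)\in\bbR^{n\times J}$, $\omega(l)\in\bbR^{m\times J}$ and receives
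\begin{equation}\label{eq:train}
p(l)=\bX^T\theta(l),\qquad q(l)=\tfrac1m\bX\omega(l).
\end{equation}
The order of computation is $\theta(l)\to p(l)\to\omega(l)\to q(l)\to\theta(l+1)$. Each query is a measurable function, $\theta_l$ or $\omega_l$, of the responses that precede it. These \emph{update maps} may depend on the labels. We write $\theta(j,l)$ for column $j$ of $\theta(l)$, and similarly for the other variables. Placing the $L$ blocks side by side gives matrices $\bTheta,\bOmega,\bP,\bQ$ with $LJ$ columns. The trajectory $(\bQ,\bP)$ generated by \eqref{eq:train} is denoted by $\xi_\phi$.

\section{Main Result}\label{sec:main}
In this section $\bZ$ is standard. The dimensions, means and covariances are arbitrary.

\subsection{Alternative and Perturbed Dynamics}
For $\sigma>0$, let $A_\theta(\zeta),A_\omega(\zeta)$ be the upper triangular Cholesky factors in
\[
A_\theta^TA_\theta=\bTheta^TR\bTheta+\sigma^2\bI,\qquad A_\omega^TA_\omega=\tfrac1m\bOmega_\zeta^T\bOmega_\zeta+\sigma^2\bI.
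\]
Here and below we omit the argument $\zeta$ when it is clear. For an $LJ\times LJ$ matrix with $J\times J$ blocks, $(\cdot)_\tu$ keeps the blocks on or above the diagonal, and $(\cdot)_\tU$ keeps those strictly above it. The \emph{alternative dynamics} of \cite{Pan} is
\begin{equation}\label{eq:alt}
\begin{aligned}
\bQ&=\frac{\hat\bX\bOmega}m+\frac1{\sqrt m}\sum_\zeta\Big[R^{1/2}\bG_\zeta A_\omega+R\bTheta A_\theta^{-1}\Big(\frac{\bH_\zeta^T\bOmega_\zeta}{\sqrt m}+\sigma\bW_\zeta+z\bGamma_\zeta A_\omega\Big)_\tu\Big],\\
\bP_\zeta&=\bone\hat x^T\bTheta+\bH_\zeta A_\theta+\frac1{\sqrt m}\bOmega_\zeta A_\omega^{-1}\big(\bG_\zeta^TR^{1/2}\bTheta+\sigma\bW_\zeta^T+z\bGamma_\zeta^TA_\theta\big)_\tU,
\end{aligned}
\end{equation}
where $z\in\bbR$ and $\bG_\zeta,\bH_\zeta,\bW_\zeta,\bGamma_\zeta$ are independent standard matrices. The queries are still given by the update maps. We denote the solution by $\xi_\psi$.

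Given a collection $\bM=(\bM_\zeta)$ of $LJ\times LJ$ matrices, the \emph{perturbed dynamics} is
\begin{equation}\label{eq:pert}
\begin{aligned}
\bQ&=\frac{\bX\bOmega}m+\frac1{\sqrt m}\sum_\zeta\Big[\sigma R^{1/2}\bU_\zeta+R\bTheta A_\theta^{-1}(\bM_\zeta A_\omega)_\tu\Big],\\
\bP_\zeta&=\bX_\zeta^T\bTheta+\sigma\bV_\zeta+\frac1{\sqrt m}\bOmega_\zeta A_\omega^{-1}(\bM_\zeta^TA_\theta)_\tU,
\end{aligned}
\end{equation}
where $\bZ,\bU_\zeta,\bV_\zeta$ are independent and standard. We denote the solution by $\Xi_\sigma(\bM)$. Both systems are solved step by step in the same order as \eqref{eq:train}, so their solutions exist and are unique.

\subsection{Main Theorem}
Theorem 1 of \cite{Pan} states that, for differentiable update maps and real $z$, $\xi_\psi$ has the law of $\Xi_\sigma(\sqrt{1+z^2}\,\bM)$. Here and in the next theorem, $\bM$ is standard and independent of $\bZ,\bU,\bV$.

\begin{theorem}\label{thm:exact}
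Let the update maps and the test function $h$ be measurable. Suppose that $h$ is bounded, or that $h$ and the update maps have at most polynomial growth. Put $H(\sigma,z)=\bbE h(\xi_\psi)$.
\begin{enumerate}[label=(\alph*)]
\item For $\sigma>0$ and $z\in\bbR$, there is a coupling in which $\bZ,\bU,\bV,\bM,\bGamma$ are independent and $\xi_\psi=\Xi_\sigma(\bM+z\bGamma)$.
\item The function $H(\sigma,\cdot)$ extends holomorphically to $\{z\in\mathbb C:\operatorname{Re}z^2>-1\}$, and
\[
H(\sigma,\ii\lambda)=\bbE h\big(\Xi_\sigma(\sqrt{1-\lambda^2}\,\bM)\big),\qquad 0\le\lambda<1.
\]
\item If, with probability one, $h$ and the update maps are continuous at $\xi_\phi$, then
\begin{equation}\label{eq:claim}
\bbE h(\xi_\phi)=\lim_{\sigma\downarrow0,\ \lambda\uparrow1}H(\sigma,\ii\lambda),
\end{equation}
where the limit is joint in the two variables.
\end{enumerate}
\end{theorem}

\subsection{Consequence: Elimination of $\sigma$ and $z$}
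Claim 1 of \cite{Pan} assumes that $H(\sigma,\cdot)$ continues analytically to $z=\ii$ and that $H(\sigma,\ii)$ converges as $\sigma\to0$. It asserts that the limit is $\bbE h(\xi_\phi)$. We take the continuation along the segment $[0,\ii]$, which is the branch given by the Taylor series at $z=0$. Then $H(\sigma,\ii)=\lim_{\lambda\uparrow1}H(\sigma,\ii\lambda)$, and the claim follows from \eqref{eq:claim}. Formula \eqref{eq:claim} itself needs neither assumption. It also applies to ReLU models, provided that the pre-activations are almost surely nonzero.

Continuity of $h$ cannot be dropped. Take $L=J=1$, one component, and $R\theta(1)\ne0$. Let $h$ be the indicator of the identity $\theta(1)^Tq(1)=p(1)^T\omega(1)/m$. Then $h(\xi_\phi)=1$. In \eqref{eq:pert}, the difference of the two sides contains $\sigma\theta(1)^TR^{1/2}\bU/\sqrt m$, a nondegenerate Gaussian variable independent of the other terms. Hence $H\equiv0$.

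\section{Approximation to All Orders in Large Problems}\label{sec:approx}
The kernels in \eqref{eq:alt} are random and depend on the trajectory. We now compare $\xi_\phi$ with the DMF process, whose kernels are deterministic. In this section the entries of $\bZ$ have any fixed law with mean zero, variance one and finite moments of all orders. Its cumulants are denoted by $\kappa_j$.

\subsection{Joining the Algorithm to Its Mean-Field Process}
For $t\in[0,1]$ and arbitrary matrices $\bZ,\bG_\zeta,\bH_\zeta$, consider
\begin{equation}\label{eq:hybrid}
\begin{aligned}
\bQ&=\sum_\zeta\Big[\frac{(R^{1/2}\bZ_\zeta+t\hat x\bone^T)\bOmega_\zeta}m+\frac{R^{1/2}\bG_\zeta\bar A_\omega}{\sqrt m}+(1-t)\big(\hat x\bar\alpha+R\bTheta\bar B_\theta\big)\Big],\\
\bP_\zeta&=(R^{1/2}\bZ_\zeta+t\hat x\bone^T)^T\bTheta+\bH_\zeta\bar A_\theta+(1-t)\big(\bone\bar\beta+\bOmega_\zeta\bar B_\omega\big).
\end{aligned}
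\end{equation}
This is a mixture version of Bosch's frozen path \cite{Bos}. For $t=1$ and $\bG=\bH=0$ it is the training algorithm. For $t=0$, $\bZ=0$ and independent standard $\bG,\bH$ it is the DMF process of \cite{Pan}. We write $\bar\bbE$ for expectation in the latter case. The barred parameters depend on $\zeta$ and are given by
\begin{gather*}
\bar\alpha=\tfrac1m\bar\bbE\,\bone^T\bOmega_\zeta,\quad \bar\beta=\bar\bbE\,\hat x^T\bTheta,\quad \bar A_\theta^T\bar A_\theta=\bar\bbE\,\bTheta^TR\bTheta,\quad \bar A_\omega^T\bar A_\omega=\tfrac1m\bar\bbE\,\bOmega_\zeta^T\bOmega_\zeta,\\
(\bar B_\theta)_{j'l',jl}=\frac1m\bar\bbE\tr\frac{\partial\omega_\zeta(j,l)}{\partial p_\zeta(j',l')},\qquad
(\bar B_\omega)_{j'l',jl}=\frac1m\bar\bbE\tr\Big[R\,\frac{\partial\theta(j,l)}{\partial q(j',l')}\Big].
\end{gather*}
Each derivative is the total response to an additive shift in the equation for the variable in the denominator. The parameters needed at a step involve only earlier steps, so these relations are a recursive definition. The factors $\bar A_\theta,\bar A_\omega$ may be singular, and their choice is immaterial.

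\subsection{Expansion Theorem}
For random or deterministic $y$, we write $y\prec b$ if $\|y\|_{L^p}\le C_{p,\varepsilon}m^\varepsilon b$ for all $p\ge1$ and $\varepsilon>0$. The constants must be uniform in $m$ and in all indices. Such bounds can be multiplied, and they survive maxima over polynomially many indices.

\begin{defi}
A nonnegative array $\Lambda(b_0,\dots,b_k)$ is \emph{summable} if, whenever one index is fixed, its sum over the others is $\prec1$. A smooth map $\varphi$ between spaces of dimension $O(m)$ is \emph{regular} if, for every $k\ge0$, there are a summable $\Lambda_k$ and an exponent $C_k$ independent of $m$ such that
\[
|\partial_{b_1}\cdots\partial_{b_k}\varphi_{b_0}(\eta)|\le\Lambda_k(b_0,\dots,b_k)\,(1+\|\eta\|_\infty)^{C_k}.
\]
\end{defi}
Row-wise smooth maps with polynomially bounded derivatives are regular. So are matrices with bounded absolute row and column sums, including averages over rows. Sums, entrywise products and compositions of regular maps are regular, because the product and chain rules join summable arrays along a tree.

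\begin{assum}\label{ass}
The numbers $L,J,|\calZ|$ are fixed, and $n=O(m)$. The entries of $\sqrt m\,\hat x(\zeta)$ are $\prec1$, and the arrays $|R^{1/2}(\zeta)_{ab}|$ are summable. The maps $\sqrt m\,\theta_l$ and $\omega_l$ are regular functions of $(\sqrt m\,\bQ,\bP)$. The test function is
\[
h=\Phi(O_1,\dots,O_d),\qquad O_k=\frac1m\sum_a\varphi^{(k)}_a(\sqrt m\,\bQ,\bP).
\]
Here each $\varphi^{(k)}$ is regular with values in $\bbR^n$ or $\bbR^m$, and $\Phi$ is a fixed smooth function whose derivatives of all orders are polynomially bounded.
\end{assum}
Examples of such $h$ are smooth training losses, the overlaps $\theta^TR\theta'$ and $\hat x^T\theta$, and products of these. Let $Y(t,\bZ,\bG,\bH)$ be the value of $h$ on the solution of \eqref{eq:hybrid}. Define the commuting operators
\[
\calL_0=\frac{\partial}{\partial t}+\frac12\big(\Delta_{\bZ}-\Delta_{\bG,\bH}\big),\qquad
\calK_j=\frac{\kappa_j}{j!}\sum_{a,i}\frac{\partial^j}{\partial Z_{ai}^j},\qquad
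\calL_r=\calL_0+\sum_{j=3}^{2r+2}\calK_j,
\]
where $\Delta$ is the Laplacian in the entries of the indicated matrices. For Gaussian data, $\calL_r=\calL_0$.

\begin{theorem}\label{thm:expansion}
Under Assumption \ref{ass}, for every integer $r\ge1$,
\begin{equation}\label{eq:expansion}
\Big|\bbE h(\xi_\phi)-\sum_{k=0}^{(4L+1)r}\frac1{k!}\,\bar\bbE\big[\calL_r^kY\big]\Big|\le C\,m^{-r-\frac1{4L+2}}.
\end{equation}
The constant depends only on $r$, $\Phi$, the law of the entries of $\bZ$, and the constants in Assumption \ref{ass}.
\end{theorem}
The term $k=0$ is the DMF prediction. All terms are evaluated at $\bZ=0$, so none of them contains a random data matrix. For row-wise algorithms they can be rearranged into a power series.

\begin{cor}\label{cor:series}
In addition to Assumption \ref{ass}, suppose the following.
\begin{enumerate}[label=(\roman*)]
\item The coordinates $a\in[n]$ and the samples $i\in[m]$ are divided into finitely many types, whose sizes are fixed multiples of $m$.
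\item Each $R(\zeta)$ is diagonal, and $R_{aa}(\zeta)$, $\sqrt m\,\hat x_a(\zeta)$ and $\zeta_i$ depend only on the type.
\item Each row of $\sqrt m\,\theta_l$, $\omega_l$ and $\varphi^{(k)}$ is a function of the corresponding row of $\sqrt m\,\bQ$ or $\bP$, and this function depends only on the type.
\end{enumerate}
Then there are numbers $c_0,c_1,\dots$, independent of $m$, such that for every $k$,
\[
\bbE h(\xi_\phi)=\sum_{j=0}^kc_j\,m^{-j/2}+O\big(m^{-(k+1)/2}\big).
\]
The coefficient $c_j$ depends on the law of the entries only through $\kappa_3,\dots,\kappa_{j+2}$. If that law is symmetric, then $c_j=0$ for odd $j$.
\end{cor}
The proof of the corollary is in Appendix \ref{app:series}.

\section{Proof of Theorem \ref{thm:exact}}
We use Gaussian conditioning \cite{Bol,BM}. As in \cite{LW,Ree}, the directions already revealed are refilled with fresh Gaussian variables. These variables turn out to be exactly the perturbation $\bM$.

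\subsection{Lifting the Two Systems}
For each $\zeta$, define $\tilde\bTheta,\tilde\bOmega,\bE,\bF,\tilde\bZ$ by
\[
\tilde\bTheta=\begin{bmatrix}R^{1/2}\bTheta\\ \sigma\bI\end{bmatrix}=\bE A_\theta,\qquad
\tilde\bOmega=\begin{bmatrix}\bOmega_\zeta/\sqrt m\\ \sigma\bI\end{bmatrix}=\bF A_\omega,\qquad
\tilde\bZ=\begin{bmatrix}\bZ_\zeta&\bU_\zeta\\ \bV_\zeta^T&\bZ'_\zeta\end{bmatrix},
\]
where $\bZ'_\zeta$ is a new standard matrix. Both $\bE$ and $\bF$ have orthonormal columns. Their block columns $\bE_l$ and $\bF_l$ are known as soon as $\theta(l)$ and $\omega(l)$, respectively, have been computed.

Let $\tp$ delete the last $LJ$ rows of a matrix. Both \eqref{eq:alt} and \eqref{eq:pert} have the form
\[
\bQ=\frac{\hat\bX\bOmega}m+\frac1{\sqrt m}\sum_\zeta R^{1/2}\tp(\tilde\bQ_\zeta),\qquad \bP_\zeta=\bone\hat x^T\bTheta+\tp(\tilde\bP_\zeta).
\]
For $\Xi_\sigma(\bM+z\bGamma)$, omitting $\zeta$, we have
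\begin{equation}\label{eq:liftpert}
\tilde\bQ=\tilde\bZ\tilde\bOmega+\bE\big((\bM+z\bGamma)A_\omega\big)_\tu,\qquad
\tilde\bP=\tilde\bZ^T\tilde\bTheta+\bF\big((\bM+z\bGamma)^TA_\theta\big)_\tU.
\end{equation}
For $\xi_\psi$ we have
\begin{equation}\label{eq:liftalt}
\tilde\bQ=\tilde\bG A_\omega+\bE\big(\tilde\bH^T\tilde\bOmega+z\bGamma A_\omega\big)_\tu,\qquad
\tilde\bP=\tilde\bH A_\theta+\bF\big(\tilde\bG^T\tilde\bTheta+z\bGamma^TA_\theta\big)_\tU.
\end{equation}
Here $\tilde\bG,\tilde\bH$ are independent standard matrices with top parts $\bG,\bH$ and bottom parts $\bG',\bH'$. The matrix $\bW=(\bH'^T)_\tu+((\bG'^T)_\tU)^T$ is then standard and independent of $\bG,\bH$, as \eqref{eq:alt} requires.

\subsection{The Coupling}
Take independent standard $\tilde\bZ,\bM,\bGamma$ for all $\zeta$, and run \eqref{eq:liftpert}. Along this trajectory put $S=\bE^T\tilde\bZ\bF$ and $N=\bM-S$, and define
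\[
\tilde\bG=\tilde\bZ\bF+\bE N_\tu,\qquad \tilde\bH=\tilde\bZ^T\bE+\bF(N^T)_\tU.
\]
Since $N=N_\tu+((N^T)_\tU)^T$, we have $\tilde\bH^T\bF=\bM-N_\tu$ and $\tilde\bG^T\bE=\bM^T-(N^T)_\tU$. The matrix $N_\tu A_\omega$ is block upper triangular, and $(N^T)_\tU A_\theta$ is strictly so. It follows that
\[
\tilde\bG A_\omega+\bE(\tilde\bH^T\tilde\bOmega)_\tu=\tilde\bZ\tilde\bOmega+\bE(\bM A_\omega)_\tu,\qquad
\tilde\bH A_\theta+\bF(\tilde\bG^T\tilde\bTheta)_\tU=\tilde\bZ^T\tilde\bTheta+\bF(\bM^TA_\theta)_\tU.
\]
Thus the same trajectory solves \eqref{eq:liftalt}. It remains to find the law of $(\tilde\bG,\tilde\bH)$ given $\bGamma$. Their block columns are
\[
\tilde\bH_l=\Big(\bI-\sum_{\nu<l}\bF_\nu\bF_\nu^T\Big)\tilde\bZ^T\bE_l+\sum_{\nu<l}\bF_\nu\bM_{l\nu}^T,\qquad
\tilde\bG_l=\Big(\bI-\sum_{\mu\le l}\bE_\mu\bE_\mu^T\Big)\tilde\bZ\bF_l+\sum_{\mu\le l}\bE_\mu\bM_{\mu l}.
\]
Condition on $\bGamma$ and proceed in the order $\tilde\bH_1,\tilde\bG_1,\tilde\bH_2,\dots$, for all $\zeta$ at once. At each step reveal the first term of the formula and the blocks of $\bM$ in the second. By induction, the revealed data determine $\tilde\bZ^T\bE_l$ and $p(l)$ after the step $\tilde\bH_l$, and $\tilde\bZ\bF_l$ and $q(l)$ after the step $\tilde\bG_l$. So the frames used at each step are determined by the earlier steps.

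The first terms describe the projections of $\tilde\bZ$ onto the subspaces
\[
\operatorname{span}(\bE_l)\otimes\operatorname{span}(\bF_1,\dots,\bF_{l-1})^\perp,\qquad
\operatorname{span}(\bE_1,\dots,\bE_l)^\perp\otimes\operatorname{span}(\bF_l).
\]
These subspaces are mutually orthogonal, and orthogonal projections of a standard Gaussian vector are independent. By induction, given the past, the unrevealed part of $\tilde\bZ$ is therefore standard Gaussian on the remaining subspace. Each block of $\bM$ is revealed only once, and it supplies independent standard coordinates in the directions missing from the first term. Hence each new block column is standard given the past, independently over $\zeta$. This proves (a).

\subsection{Continuation and Boundary Value}
Block column $l$ of $A_\omega$ has the same Frobenius norm as $\tilde\bOmega_l$, and likewise for $A_\theta$. Consequently,
\begin{equation}\label{eq:pertbound}
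\big\|(\bE(\bM A_\omega)_\tu)_l\big\|_F\le\|\bM\|\,\|\tilde\bOmega_l\|_F,\qquad
\big\|(\bF(\bM^TA_\theta)_\tU)_l\big\|_F\le\|\bM\|\,\|\tilde\bTheta_l\|_F.
\end{equation}
No inverse Cholesky factor appears in these bounds. If the update maps have polynomial growth, induction along the updates bounds $\|\Xi_\sigma(\bM)\|$ by a polynomial in $\sigma$, $\|\tilde\bZ\|$ and $\|\bM\|$. Under either hypothesis of the theorem, $h(\Xi_\sigma(\bM))$ thus has such a bound. In particular, $F_\sigma(M)=\bbE h(\Xi_\sigma(M))$ has polynomial growth in the deterministic argument $M\in\bbR^{d_0}$, where $d_0=|\calZ|(LJ)^2$.

By (a), for real $z$,
\[
H(\sigma,z)=(2\pi\tau)^{-d_0/2}\int F_\sigma(M)\,e^{-|M|^2/(2\tau)}\,\td M,\qquad \tau=1+z^2.
\]
The right side is holomorphic for $\operatorname{Re}\tau>0$, because $\operatorname{Re}(1/\tau)>0$ there. The set $\{\operatorname{Re}z^2>-1\}$ is connected, so the extension is unique. Taking $\tau=1-\lambda^2$ gives (b).

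For (c), fix $\tilde\bZ$ and $\bM$ such that the continuity assumption holds, and let $\sigma,\tau\downarrow0$. Suppose that the responses of $\Xi_\sigma(\sqrt\tau\,\bM)$ before some step converge to those of $\xi_\phi$. The next query then converges by continuity. By \eqref{eq:pertbound} the perturbation of the next response tends to zero, so this response converges too. Thus $h(\Xi_\sigma(\sqrt\tau\,\bM))\to h(\xi_\phi)$ almost surely, and dominated convergence gives \eqref{eq:claim}. \qed

\section{Proof of Theorem \ref{thm:expansion}}
For Gaussian data, the sum in \eqref{eq:expansion} is a Taylor polynomial in $t$, evaluated at $t=1$. We must therefore show that high derivatives in $t$ are small. We write them as sums over graphs, in which each independent cycle gains a factor $m^{-1}$ and each leaf gains $m^{-1/2}$. Causality bounds the radius of these graphs, so a large graph has many cycles or many leaves.

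For fixed $m$, all functions below are smooth with polynomially bounded derivatives. This justifies differentiating under expectations and integrating by parts. A \emph{finite} sum means one whose number of terms is independent of $m$.

\subsection{A Normal Form}
Let $\calS$ be the disjoint union of $\calS_+=[n]$ and $\calS_-=[m]$, and call its elements \emph{sites}. Define symmetric $\calS\times\calS$ matrices $W,\hat W$ with zero diagonal blocks by
\[
W_{ai}=Z_{ai}/\sqrt m,\qquad \hat W_{ai}=\hat x_a(\zeta_i)/\sqrt m,\qquad a\in\calS_+,\ i\in\calS_-.
\]
We introduce finitely many \emph{channels} $s$. Each has a time $|s|\in[T]$, where $T=2L$, a state $\eta(s)\in\bbR^\calS$, and two inputs $f(s),e(s)\in\bbR^\calS$. The inputs are listed below and are extended by zero to the other side of $\calS$.
\[
\begin{array}{c|c|c|c}
s&|s|&f(s)&e(s)\\ \hline
(\mathrm p,j,l,\zeta)&2l-1&\sqrt m\,R^{1/2}(\zeta)\theta(j,l)&\sqrt m\,\theta(j,l)\\
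(\mathrm q,j,l,\zeta)&2l&(\omega_i(j,l)1_{\zeta_i=\zeta})_i&0\\
(\mathrm q,j,l,*)&2l&0&\omega(j,l)
\end{array}
\]
The responses are read from the states by
\begin{equation}\label{eq:read}
p_i(j,l)=\eta_i(\mathrm p,j,l,\zeta_i),\qquad
\sqrt m\,q(j,l)=\eta_+(\mathrm q,j,l,*)+\sum_\zeta R^{1/2}(\zeta)\,\eta_+(\mathrm q,j,l,\zeta),
\end{equation}
where $\eta_+$ is the restriction to $\calS_+$. Thus $f(s)$ and $e(s)$ are regular functions of the states at times less than $|s|$. For $\epsilon=\pm$ and $a\in\calS_\epsilon$, let
\begin{equation}\label{eq:normal}
\eta_a(s)=u_a(s)+\sum_bW_{ab}f_b(s)+\sum_b\hat W_{ab}\big[te_b(s)+(1-t)\bar e_b(s)\big]+(1-t)\sum_{s'}\bar\sfr_{-\epsilon}(s',s)f_a(s').
\end{equation}
We regard $\eta$ as a function of $(t,W,u)$. Write $D_{a,s}=\partial/\partial u_a(s)$, and let $\partial_{ab}$ be the derivative in $W_{ab}=W_{ba}$. We will often use \emph{causality}: $D_{a,s}$ annihilates every function of the states at times less than $|s|$.

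Let $\bbP_t$, with expectation $\bbE_t$, be the following law at parameter $t$. The entries $W_{ai}$ are $N(0,t/m)$, the vectors $(u_a(s))_s$ for $a\in\calS_\epsilon$ are $N(0,(1-t)\bar\sfc_{-\epsilon})$, and all of these are independent. The constants are defined recursively in time by
\begin{equation}\label{eq:params}
\bar e_b(s)=\bbE_0e_b(s),\quad
\bar\sfc_\epsilon(s,s')=\frac1m\sum_{b\in\calS_\epsilon}\bbE_0f_b(s)f_b(s'),\quad
\bar\sfr_\epsilon(s,s')=\frac1m\sum_{b\in\calS_\epsilon}\bbE_0D_{b,s}f_b(s').
\end{equation}

We check that this is \eqref{eq:hybrid}. States that do not occur in \eqref{eq:read} affect nothing. For those that do, take the fields $u$ to be the entries of $\bH_\zeta\bar A_\theta$, of $\bG_\zeta\bar A_\omega$, and zero, for the three kinds of channel respectively. Their covariances agree with \eqref{eq:params}, since $\bar\sfc_-$ vanishes between different components. For a used state in a channel of component $\zeta$, the last sum in \eqref{eq:normal} involves only channels of the same component. Its coefficients are the entries of $\bar B_\omega(\zeta)$ on $\calS_-$ and of $\bar B_\theta(\zeta)$ on $\calS_+$. Substitution in \eqref{eq:read} gives \eqref{eq:hybrid}. On $Y$ and its derivatives we therefore have $\bar\bbE=\bbE_0$ and
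\[
\calL_0=\partial_t+\frac1{2m}\sum_{a\in\calS_+,b\in\calS_-}\partial_{ab}^2-\frac12\sum_{\epsilon,s,s'}\sum_{a\in\calS_\epsilon}\bar\sfc_{-\epsilon}(s,s')D_{a,s}D_{a,s'},\qquad
\calK_j=\frac{\kappa_j}{j!\,m^{j/2}}\sum_{a\in\calS_+,b\in\calS_-}\partial_{ab}^j.
\]
We use these formulas for any function $F$ of $(t,W,u)$. Gaussian integration by parts gives
\begin{equation}\label{eq:heat}
\frac{\td}{\td t}\bbE_tF=\bbE_t\calL_0F
\end{equation}
on $(0,1)$, and by continuity on $[0,1]$.

\subsection{Moment Bounds}
Call a law of $(W,u)$ \emph{admissible} if the entries $W_{ai}$ are independent and centered with $\|W_{ai}\|_{L^p}\le C_pm^{-1/2}$, and $u$ is independent of $W$ with entries $\prec1$. The constants are fixed once, large enough for the laws used below. A \emph{jet} is an expression $D_{b_1,s_1}\cdots D_{b_k,s_k}\varphi_{b_0}(\eta)$, where $k\ge0$ and $\varphi$ is regular with values in $\bbR^\calS$.

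\begin{lemma}\label{lem:moments}
The constants \eqref{eq:params} are $\prec1$, so the laws $\bbP_t$ are admissible. The following bounds hold uniformly over $t\in[0,1]$ and admissible laws.
\begin{enumerate}[label=(\alph*)]
\item Every derivative of fixed order in the entries of $W$, of $Y$ or of $\varphi_a(\eta)$ with $\varphi$ regular, is $\prec1$.
\item Consider a fixed product of jets whose site indices are taken from a fixed set of variables. Link two variables if they occur in the same jet, and call the connected components \emph{clusters}. If there are $c$ clusters, the sum of the product over all values of the variables is $\prec m^c$.
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:moments}.

\subsection{Factorization of the Operators}
A \emph{symbol} is a polynomial in commuting variables $D_{a,s}$ whose coefficients are functions of $\eta$ alone. Its \emph{value} $\ev{\cdot}$ is obtained by writing all the $D$'s on the left of each monomial and letting them act as derivatives. The next lemma is a finite-dimensional form of the Martin--Siggia--Rose rule \cite{MSR}.

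\begin{lemma}\label{lem:transfer}
Let $\calP$ be a polynomial in $\partial_t,\partial_{ab},D_{a,s}$ with constant coefficients. Let $\hat\calP$ be the symbol obtained from the substitutions
\begin{align*}
\partial_{ab}&\mapsto\sum_s\big(D_{a,s}f_b(s)+D_{b,s}f_a(s)\big),\\
\partial_t&\mapsto\sum_{\epsilon,s}\sum_{a\in\calS_\epsilon}D_{a,s}\Big(\sum_b\hat W_{ab}\big(e_b(s)-\bar e_b(s)\big)-\sum_{s'}\bar\sfr_{-\epsilon}(s',s)f_a(s')\Big).
\end{align*}
Then $\calP\ev{\sfa}=\ev{\hat\calP\sfa}$ for every symbol $\sfa$.
\end{lemma}
\begin{proof}
All the derivatives commute. It therefore suffices to treat $\sfa=\Psi(\eta)$ and $\calP=\partial_{\pi_1}\cdots\partial_{\pi_k}$, where each $\pi_i$ is $t$ or an entry of $W$. Write \eqref{eq:normal} as $\eta=u+v(\eta;t,W)$. The function $v$ is affine in $(t,W)$. The map $\eta\mapsto u=\eta-v$ is triangular in time, so it is a diffeomorphism with Jacobian one. For smooth compactly supported $\chi$,
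\[
\int\chi(u)\,\Psi(\eta(t,W,u))\,\td u=\int\chi\big(\eta-v(\eta;t,W)\big)\,\Psi(\eta)\,\td\eta.
\]
Apply $\calP$ to both sides. On the right, only first derivatives of $v$ in the parameters occur. Return to the variable $u$ and integrate by parts $k$ times. Since $\chi$ is arbitrary, we obtain
\[
\calP\Psi=\sum_{\alpha_1,\dots,\alpha_k}D_{\alpha_1}\cdots D_{\alpha_k}\Big[\Psi\prod_i\frac{\partial v_{\alpha_i}}{\partial\pi_i}(\eta)\Big],
\]
where each $\alpha_i$ runs over the pairs $(a,s)$. This is the assertion.
\end{proof}

\begin{defi}
A \emph{node} is a symbol $\sfa=\frac1m\sum_aD_{a,s_1}\cdots D_{a,s_k}\varphi_a$, where $k\ge0$ and $\varphi$ is regular. We put $\bar\sfa=\bbE_0\ev{\sfa}$. Two nodes form a \emph{pair of time $\tau\in[T]$} if their maps $\varphi$ depend only on states at times less than $\tau$, and one of the nodes contains a $D_{a,s}$ with $|s|=\tau$. We fix one such $D$ and call it the \emph{leading derivative} of the pair.
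\end{defi}

\begin{lemma}\label{lem:factor}
The symbol $\hat\calL_0$ is a finite linear combination of terms $m(\sfa-\bar\sfa)(\sfb-\bar\sfb)$. The symbol $\hat\calK_j$ is a finite linear combination of terms $\kappa_jm^{2-j/2}\sfa\sfb$. In both cases $(\sfa,\sfb)$ is a pair, and the coefficients do not depend on $m$.
\end{lemma}
\begin{proof}
For $\hat\calK_j$, expand the $j$th power of the symbol of $\partial_{ab}$. Each monomial is a factor at $a$ times a factor at $b$. Every $f(s)$ in it is accompanied by a $D$ of the same channel. So the two sums form a pair, whose time is the largest $|s|$ present.

For $\hat\calL_0$, use the nodes
\[
\sfc_\epsilon(s,s')=\frac1m\sum_{a\in\calS_\epsilon}f_a(s)f_a(s'),\quad
\sfr_\epsilon(s,s')=\frac1m\sum_{a\in\calS_\epsilon}D_{a,s}f_a(s'),\quad
\sfd_\epsilon(s,s')=\frac1m\sum_{a\in\calS_\epsilon}D_{a,s}D_{a,s'}.
\]
This notation agrees with \eqref{eq:params}, and $\bar\sfd_\epsilon=0$. By causality, $\bar\sfr_\epsilon(s,s')=0$ unless $|s|<|s'|$. Hence $\bar\sfr_+(s,s')\bar\sfr_-(s',s)=0$, and the substitution gives
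\begin{align*}
\hat\calL_0={}&\frac m2\sum_{\epsilon,s,s'}\sfd_\epsilon(s,s')\,(\sfc_{-\epsilon}-\bar\sfc_{-\epsilon})(s,s')
+m\sum_{s,s'}(\sfr_+-\bar\sfr_+)(s,s')\,(\sfr_--\bar\sfr_-)(s',s)\\
&+\sum_{s,a,b}D_{a,s}\hat W_{ab}\big(e_b(s)-\bar e_b(s)\big).
\end{align*}
The first line has the required form, with time $\max(|s|,|s'|)$. The matrix $m\hat W$ is a sum of $2|\calZ|$ outer products of vectors with entries $\prec1$. So the second line also has this form, with time $|s|$.
\end{proof}

We record how a product of nodes is evaluated. Give each node its own summation variable. By the Leibniz rule, $\ev{\Psi\prod_v\sfa_v}$ is a sum over \emph{assignments}, which send each $D$ either to $\Psi$ or to the map $\varphi$ of one of the nodes. Call a node \emph{isolated} if the $D$'s assigned to it are exactly its own. An isolated node contributes the separate factor $\ev{\sfa_v}$.

\medskip\noindent\textbf{Centering rule.} \emph{If some nodes $\sfa_v$ are replaced by $\sfa_v-\bar\sfa_v$, the only change in this sum is that each of them contributes $\ev{\sfa_v}-\bar\sfa_v$ whenever it is isolated.}

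\medskip\noindent To see this, expand the product according to the set $I$ of nodes for which $-\bar\sfa_v$ is chosen. Assignments for the nodes outside $I$ correspond bijectively to assignments for all nodes in which every node of $I$ is isolated. Summing over $I$ for a fixed assignment gives the rule.

\subsection{Concentration of Nodes}
\begin{lemma}\label{lem:conc}
For every node, $\ev{\sfa}-\bar\sfa\prec m^{-1/2}$ under $\bbP_t$, uniformly in $t$.
\end{lemma}
\begin{proof}
Let $A=\ev{\sfa}$, with map $\varphi$ and summation variable $i\in\calS$. We use Pisier's inequality \cite{Pis}: a smooth function $A$ of a standard Gaussian vector satisfies $\|A-\bbE A\|_{L^p}\le C_p\||\nabla A|\|_{L^p}$, with $C_p$ independent of the dimension. Here
\[
|\nabla A|^2=\frac tm\sum_{a\in\calS_+,b\in\calS_-}(\partial_{ab}A)^2+(1-t)\sum_{\epsilon,s,s'}\bar\sfc_{-\epsilon}(s,s')\sum_{a\in\calS_\epsilon}D_{a,s}A\,D_{a,s'}A.
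\]
The sum $\sum_a(D_{a,s}A)^2$ is $m^{-2}$ times a sum over $a,i,i'$ with one cluster, so it is $\prec m^{-1}$. Next, expand $\partial_{ab}A$ by Lemma \ref{lem:transfer}. Since $D_{a,s}f_b(s)=0$, in each of the finitely many terms either $a$ or $b$ shares a jet with $i$. The square of such a term, summed over $a,b$, is $m^{-2}$ times a sum with at most two clusters, so it is $\prec1$. Thus $|\nabla A|^2\prec m^{-1}$ and $A-\bbE_tA\prec m^{-1/2}$.

It remains to bound $\bbE_tA-\bbE_0A$. We use induction on the last time $\tau$ on which $\varphi$ depends. If $\varphi$ is constant, so is $A$. Otherwise, Lemmas \ref{lem:transfer} and \ref{lem:factor} write $\calL_0A$ as a finite combination of terms
\[
m\,\ev{\sfa\,(\sfb-\bar\sfb)(\sfb'-\bar\sfb')},
\]
where $(\sfb,\sfb')$ is a pair with its leading derivative in $\sfb$. In a nonzero assignment this derivative goes to $\sfa$, so the pair has time at most $\tau$. If the three variables form one cluster, the contribution is $\prec m\cdot m^{-3}\cdot m=m^{-1}$. If they do not, $\sfb'$ is isolated. The contribution is then $\ev{\sfb'}-\bar\sfb'$ times a quantity that is $\prec m\cdot m^{-2}\cdot m=1$. The map of $\sfb'$ depends only on times less than $\tau$, so this is $\prec m^{-1/2}$ by induction. Integrating \eqref{eq:heat} completes the proof.
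\end{proof}

\subsection{Power Counting}
The following estimate is the main step.
\begin{prop}\label{prop:count}
Let $\calP$ be a product of $k\ge1$ operators from $\{\calL_0,\calK_3,\calK_4,\dots\}$. Let $w$ be the sum of $(j-2)/2$ over its factors $\calK_j$. Then
\[
\calP Y\prec m^{-k/(2T+1)}\quad\text{under }\bbP_t,\text{ uniformly in }t.
\]
If no factor is $\calL_0$, then $\calP Y\prec m^{-w}$ uniformly over admissible laws.
\end{prop}
\begin{proof}
By Lemmas \ref{lem:transfer} and \ref{lem:factor}, $\calP Y$ is a finite combination of terms $m^{k-w}\ev{Y\Pi}$. Here $\Pi$ is a product of $k$ pairs, and the nodes that come from $\calL_0$ are centered. Expand over assignments. The chain rule divides the $D$'s assigned to $Y=\Phi(O)$ into some number $\rho$ of nonempty groups, each acting on one of the averages $O_1,\dots,O_d$. We call these $\rho$ differentiated averages \emph{roots}. Each root has its own summation variable and a factor $1/m$. The accompanying derivative of $\Phi$ is $\prec1$.

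Fix one of the resulting finitely many terms, and suppose that it does not vanish by causality. Let $c$ be the number of clusters of its $2k+\rho$ variables. Let $\ell$ be the number of isolated nodes, of which $\ell_0$ are centered. Lemma \ref{lem:moments}(b), the centering rule and Lemma \ref{lem:conc} show that the term is
\begin{equation}\label{eq:size}
\prec m^{k-w}\,m^{c-2k-\rho}\,m^{-\ell_0/2}=m^{-g-w-\ell_0/2},\qquad g:=k+\rho-c.
\end{equation}
If no factor is $\calL_0$, Lemma \ref{lem:conc} is not needed, and \eqref{eq:size} holds for all admissible laws.

Form a multigraph whose vertices are the clusters and one extra vertex $o$. For each pair, join the clusters of its two nodes by a \emph{pair edge}, which may be a loop. For each root, join its cluster to $o$. There are $c+1$ vertices and $k+\rho$ edges. The degree of a cluster is its number of variables. A root is never alone in its cluster, so the clusters of degree one are exactly the $\ell$ isolated nodes.

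We claim that, for a pair of time $\tau$, the cluster of the node carrying the leading derivative is within distance $T-\tau+1$ of $o$. We use downward induction on $\tau$. By causality, the leading derivative is assigned to a root or to a node of a pair of time $\tau'>\tau$. In the first case the distance is one. In the second case the cluster is an endpoint of the later pair edge. By induction its distance is at most $T-\tau'+2\le T-\tau+1$. This proves the claim.

The graph is therefore connected, and every vertex is within distance $T+1$ of $o$. Take a breadth-first spanning tree from $o$. Exactly $g$ edges lie outside it. In particular $g\ge0$, which gives the second assertion. A leaf of the tree other than $o$ is either an isolated node or an endpoint of one of these $g$ edges. Hence there are at most $\ell+2g$ such leaves. The paths from $o$ to these leaves cover the tree, and each contains at most $T$ pair edges. Thus
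\[
k\le g+T(\ell+2g)\le(2T+1)\,(g+\ell/2).
\]
Finally, the node carrying a leading derivative is never isolated. So each factor $\calK_j$ supplies at most one isolated node, while it adds at least $1/2$ to $w$. This gives $w+\ell_0/2\ge\ell/2$, and \eqref{eq:size} is at most $m^{-k/(2T+1)}$.
\end{proof}

\subsection{Completing the Proof}
Put $K=(2T+1)r=(4L+1)r$ and $\calK=\sum_{j=3}^{2r+2}\calK_j$.

\paragraph{Reduction to Gaussian data.} Let $\bZ'$ be standard and independent of $\bZ$. Write $\bbE^\lambda$ for expectation with $t=1$, $u=0$ and $\sqrt m\,W_{ai}=\lambda Z_{ai}+\sqrt{1-\lambda^2}Z'_{ai}$. These laws are admissible, $\bbE^1Y=\bbE h(\xi_\phi)$, and $\bbE^0=\bbE_1$.

We use the cumulant expansion \cite{KKP}. For one entry $Z$ and a smooth function $F$ with polynomially bounded derivatives,
\[
\Big|\bbE ZF(Z)-\sum_{j=2}^p\frac{\kappa_j}{(j-1)!}\bbE F^{(j-1)}(Z)\Big|\le C_p\sup_{0\le\vartheta\le1}\bbE\big[(1+|Z|)^{p+1}|F^{(p)}(\vartheta Z)|\big].
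\]
Indeed, the left side vanishes for polynomials of degree less than $p$, by the moment--cumulant recursion. The general case follows from Taylor's formula at zero.

Let $Y'$ be a fixed product of operators $\calK_j$, possibly empty, applied to $Y$. Differentiate $\bbE^\lambda Y'$ in $\lambda\in(0,1)$. Apply the cumulant expansion to each $Z_{ai}$ and Gaussian integration by parts to each $Z'_{ai}$. The second-order terms cancel, leaving $\sum_{j=3}^pj\lambda^{j-1}\bbE^\lambda\calK_jY'$ and a remainder.

The function $Y'$ is a sum of $O(m^{C_0})$ derivatives of $Y$ in $W$ with bounded coefficients, where $C_0$ does not depend on $p$. Shrinking one entry of $\bZ$ preserves admissibility. By Lemma \ref{lem:moments}(a), the remainder is therefore $\prec m^{2+C_0-(p+1)/2}$. Choose $p$ large, and discard the terms with $j>2r+2$ by Proposition \ref{prop:count}. We obtain
\begin{equation}\label{eq:cumulant}
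\Big|\frac{\td}{\td\lambda}\bbE^\lambda Y'+\bbE^\lambda\calK'(\lambda)Y'\Big|\prec m^{-r-1/2},\qquad \calK(\lambda):=\sum_{j=3}^{2r+2}(1-\lambda^j)\calK_j.
\end{equation}
By \eqref{eq:cumulant}, the derivative of $\sum_{k\le K}\bbE^\lambda\calK(\lambda)^kY/k!$ telescopes to $-\bbE^\lambda\calK'(\lambda)\calK(\lambda)^KY/K!$, up to an error $\prec m^{-r-1/2}$. This last term is $\prec m^{-(K+1)/2}$ by Proposition \ref{prop:count}, and $K\ge2r$. Since $\calK(1)=0$ and $\calK(0)=\calK$, integration over $\lambda$ gives
\begin{equation}\label{eq:stepA}
\Big|\bbE h(\xi_\phi)-\sum_{k\le K}\frac1{k!}\bbE_1\calK^kY\Big|\prec m^{-r-1/2}.
\end{equation}

\paragraph{Expansion around the DMF process.} By \eqref{eq:heat}, Taylor's theorem and Proposition \ref{prop:count}, for $k\le K$,
\[
\Big|\bbE_1\calK^kY-\sum_{k'\le K-k}\frac1{k'!}\bbE_0\calL_0^{k'}\calK^kY\Big|\le\sup_t\big|\bbE_t\calL_0^{K-k+1}\calK^kY\big|\prec m^{-r-\frac1{4L+1}}.
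\]
Insert this in \eqref{eq:stepA}. The operators commute, so by the binomial theorem the double sum equals $\sum_{k\le K}\bbE_0(\calL_0+\calK)^kY/k!$. This proves \eqref{eq:expansion}. \qed

\section{Example: Classification with Perceptron}\label{sec:example}
Consider the example of \cite{Pan}. There is one Gaussian component for each label $y$, with $R(y)=\bI$, and $J=1$. The algorithm is
\[
\theta(l)=\lambda(l)\theta_0-\sum_{\mu<l}\lambda(\mu,l)q(\mu),\qquad \omega_i(l)=\partial_p\ell(p_i(l),y_i),
\]
with fixed coefficients $\lambda$. This includes gradient descent with momentum. The loss $\ell(p,y)$ incorporates the activation. We assume that it is smooth with polynomially bounded derivatives, as it is for a soft ReLU with square loss.

\subsection{Expansion of the Training Loss}
Fix $\gamma=n/m$, the class frequencies, and the Gram matrix of the $|\calZ|+1$ vectors $\theta_0,\hat x(y)$. Let $m$ run over values for which the class sizes and $n/(|\calZ|+1)$ are integers. By rotation invariance, the law of $\bP$ depends on these vectors only through their Gram matrix. We may therefore take them to be constant on $|\calZ|+1$ equal blocks of coordinates.

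Corollary \ref{cor:series} now applies to the training loss $\mathcal E_l=\frac1m\sum_i\ell(p_i(l),y_i)$ and to its square. Their leading coefficients are the DMF value $\bar{\mathcal E}_l$ and its square. Hence there are constants $a_j,v_j$ such that, for every $r$,
\[
\bbE\mathcal E_l=\bar{\mathcal E}_l+\sum_{j=1}^r\frac{a_j}{m^j}+O(m^{-r-1}),\qquad
m\operatorname{Var}\mathcal E_l=\sum_{j=0}^{r-1}\frac{v_j}{m^j}+O(m^{-r}).
\]
In particular, the bias of the DMF prediction is $O(1/m)$ and the normalized variance converges.

\subsection{An Explicit Case}
Take one class with $\hat x=0$, $\ell=p^2/2$, $L=1$ and $\theta=\bone/\sqrt n$. Let $h=\|q\|^2$ be the squared gradient norm. Then \eqref{eq:hybrid} reads
\[
p=\bZ^T\theta+\bH,\qquad q=\bZ p/m+\bG/\sqrt m+(1-t)\theta.
\]
A direct calculation gives $\bbE_tY=1+\gamma+t^2/m$ and $\calK_4Y=\kappa_4/m$. The function $\calK_3Y$ is linear in $(\bZ,\bH)$ and contributes nothing. The sum in \eqref{eq:expansion} is therefore $1+\gamma+(1+\kappa_4)/m$, which is the exact value of $\bbE\|\bZ\bZ^T\theta/m\|^2$.

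On the other hand, \eqref{eq:alt} gives $\lim_{\sigma\to0}H(\sigma,z)=1+\gamma+(2+z^2)/m$. For Gaussian data, every real $z$ misses the true value by at least $1/m$, and $z=\ii$ is exact. Finally, $h=\frac1m\sum_ip_i^3$ has mean $\kappa_3/\sqrt n$, so half-integer powers do occur in Corollary \ref{cor:series}.

\section{Literature review}
\begin{description}[style=unboxed,leftmargin=0cm]
\item[Exact Comparisons] The surrogate \eqref{eq:alt}, the identity in law for real $z$, and the idea of continuing to $z=\ii$ are due to Panahi \cite{Pan}. The continuation formula is still described as a conjecture in \cite{Bos}. Gaussian conditioning \cite{Bol,BM} also yields a different exact matrix-free recursion, Lu's Householder Dice \cite{Lu}. Our coupling follows the constructions of Li and Wei \cite{LW} and Reeves \cite{Ree}.

\item[Mean-Field Limits and Rates] DMF equations for Gaussian mixtures were derived in \cite{Mig}. Rigorous limits for first-order methods appear in \cite{CCM,Ger,DGPZ}, and Han \cite{Han} proves entrywise universality at a small polynomial rate. Reeves \cite{Ree} obtains the rate $m^{-1/2}$ for non-separable Lipschitz maps with positive definite kernels. The work closest to Theorem \ref{thm:expansion} is that of Bosch \cite{Bos}. He introduced the frozen path for isotropic Gaussian data and row-separable problems. He bounds the first derivative along it, using the Poincar\'e and Gr\"onwall inequalities, and obtains the rate $m^{-1/2}$. Lemma \ref{lem:conc} is our version of that estimate. The new step is Proposition \ref{prop:count}, which shows that higher derivatives along the path decay at arbitrarily high powers of $m$. These earlier results need less smoothness than ours, and \cite{Ree,Bos} also treat growing horizons.

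\item[Finite-Size Expansions] Corrections to DMF theory have been computed by formal saddle-point expansions \cite{BP,BP2}. For polynomial iterations, moments can be expanded directly over graphs, as in \cite{BLM}. In random matrix theory, Parraud \cite{Par} iterates an interpolation to expand smooth spectral statistics to all orders. The method behind Lemma \ref{lem:moments}(a) is due to Chen and Lam \cite{CL}, and is developed in \cite{GY,DGPZ}.
\end{description}

\section{Concluding remarks}
Theorem \ref{thm:exact} shows that the alternative dynamics determines the unperturbed training dynamics in every dimension. Theorem \ref{thm:expansion} shows that, for regular updates, the DMF process and its response functions determine smooth statistics to any polynomial accuracy. The law of the noise enters only through the operators $\calK_j$.

Theorem \ref{thm:expansion} is limited to a fixed horizon, smooth updates and covariances with summable square roots. Its series is asymptotic, and we do not claim that it converges. It attains the accuracy anticipated in \cite{Pan} by a different scheme, and it makes no statement about the fixed-point iteration proposed there.

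\appendix
\section{Proof of the Moment Bounds (Lemma \ref{lem:moments})}\label{app:moments}
We first prove (a) and (b) assuming that the constants \eqref{eq:params} are $\prec1$, and remove this assumption at the end. Under it, \eqref{eq:normal} has the form
\begin{equation}\label{eq:short}
\eta(s)=u(s)+Wf(s)+f^\circ(s),
\end{equation}
where $f(s)$ and $f^\circ(s)$ are regular functions of earlier states, uniformly in $t$. Adding a summable array over the finitely many channels gives a summable array indexed by sites. We therefore suppress channels in these arrays.

\subsection{Products of Matrix Entries}
Let $W_{\iota_1},\dots,W_{\iota_k}$ be entries indexed by $\calS_+\times\calS_-$, of which $k_0$ are distinct. For a smooth function $U$ of $(W,u)$ with polynomially bounded derivatives, we claim that
\begin{equation}\label{eq:entries}
|\bbE\,W_{\iota_1}\cdots W_{\iota_k}U|\le Cm^{-k_0}\sup\|\partial U\|_{L^2}.
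\end{equation}
The supremum is over admissible laws and over derivatives $\partial$ in $W$ of order at most $k$.

Suppose that $\iota_1,\dots,\iota_j$ are the indices that occur only once. Let $\Pi_i$ be the operation of setting $W_{\iota_i}=0$. By independence and centering, we may replace $U$ in the expectation by
\[
\prod_{i\le j}(1-\Pi_i)U=W_{\iota_1}\cdots W_{\iota_j}\int_{[0,1]^j}(\partial_{\iota_1}\cdots\partial_{\iota_j}U)(W^\vartheta,u)\,\td\vartheta,
\]
where $W^\vartheta$ has $W_{\iota_i}$ multiplied by $\vartheta_i$. Every distinct entry now occurs at least twice, and $(W^\vartheta,u)$ has an admissible law. The Cauchy--Schwarz inequality gives \eqref{eq:entries}.

\subsection{Proof of Part (a)}
Call a family of functions \emph{tame} if its derivatives in $W$ of each fixed order, including order zero, are $\prec1$ uniformly over admissible laws. Suppose that the states before time $\tau$ are tame, and let $\varphi$ be a regular function of them. The chain rule gives
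\begin{equation}\label{eq:chain}
\partial_{\iota_1}\cdots\partial_{\iota_j}\big[(\partial_{b_1}\cdots\partial_{b_k}\varphi_{b_0})(\eta)\big]\prec\Lambda'(b_0,\dots,b_k).
\end{equation}
Here the $\partial_{b_i}$ are partial derivatives in the states. The array $\Lambda'$ is obtained by summing each of $\Lambda_k,\dots,\Lambda_{k+j}$ over its extra indices and adding the results, so it is summable.

In particular, $f(s)$ and $f^\circ(s)$ are tame for $|s|=\tau$. A derivative of $(Wf(s))_a$ is a finite sum of tame terms plus a sum $\sum_bW_{ab}U_b$ with $U_b$ tame. For even $p$, expand $\bbE(\sum_bW_{ab}U_b)^p$. There are $O(m^{k_0})$ tuples $(b_1,\dots,b_p)$ with $k_0$ distinct values. By \eqref{eq:entries}, each contributes $\prec m^{-k_0}$. Hence the states at time $\tau$ are tame, and by induction all states are. Part (a) now follows from \eqref{eq:chain} and the growth assumption on $\Phi$.

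\subsection{Proof of Part (b)}
Let $\Sigma$ be the sum in question. For even $p$, the power $\Sigma^p$ is a sum of the same kind with $pc$ clusters. It is therefore enough to prove $|\bbE\Sigma|\prec m^c$.

By \eqref{eq:short},
\[
D_{b,s'}\eta_a(s)=1_{a=b}1_{s=s'}+\sum_{a'}W_{aa'}D_{b,s'}f_{a'}(s)+D_{b,s'}f^\circ_a(s).
\]
Apply this identity and the chain rule repeatedly. The process ends because the time decreases. It writes each jet as a finite sum of expressions of the following type: a product of entries of $W$, Kronecker deltas and partial derivatives of regular maps, summed over additional site variables. Each new variable shares a factor with an existing one. The factors therefore connect all variables of the expression, including the indices of the jet. So $\Sigma$ is a finite sum of such expressions, each with $c$ connected components.

Split one of these expressions according to which variables take equal values, and merge those variables. This does not increase the number of components, and it fixes the number $k_0$ of distinct entries of $W$. By \eqref{eq:entries} and \eqref{eq:chain}, the expectation of a summand is $\prec m^{-k_0}$ times a product of summable arrays, one for each delta or partial derivative. Distribute $m^{-k_0}$ by giving each distinct entry $W_{ab}$ the constant array $1/m$ in $(a,b)$. This array is also summable, since $|\calS|=O(m)$.

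We are left with a product of summable arrays with at most $c$ components, which we may sum over all values of the variables. Fix one variable in each component, which can be done in $O(m^c)$ ways. Order the arrays so that each contains a fixed variable or a variable of an earlier array. Sum in reverse order, each time over the variables that first appear in the current array. Each step costs a factor $\prec1$. This proves (b).

\subsection{Size of the Mean-Field Parameters}
The arguments above also apply to the system truncated at any time. Suppose that the constants \eqref{eq:params} involving only times less than $\tau$ are $\prec1$. Then $\bbP_0$ is admissible for the system truncated at time $\tau-1$. For $|s|\le\tau$, the inputs $f(s)$ and $e(s)$ are regular functions of this truncated system. Part (a) bounds $\bar e$ and $\bar\sfc$ up to time $\tau$, and part (b) with one cluster bounds $\bar\sfr$. The induction starts at $\tau=1$, where the inputs are deterministic. \qed

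\section{Proof of Corollary \ref{cor:series}}\label{app:series}
At $t=0$ and $W=0$, the additional hypotheses make the states at a site $a$ functions of $u_a=(u_a(s))_s$ alone. By induction on time, these functions and the law of $u_a$ depend only on the type of $a$, and not on $m$. A jet thus vanishes unless all its site indices coincide.

Consider the terms in the proof of Proposition \ref{prop:count}. The sum over a cluster now equals $m$ times an average $\frac1m\sum_aF_{\mathrm{type}(a)}(u_a)$, with fixed functions $F$ of polynomial growth. The centering constants are means of such averages, so they do not depend on $m$. Hence each term of $\calP Y$, and also $Y$ itself, equals
\[
\Big(\prod\kappa_j\Big)\,m^{-g-w}\,\Psi(S_m).
\]
The product is over the factors $\calK_j$ of $\calP$, and $g\ge0$ is an integer. The vector $S_m$ consists of finitely many averages of the above form. The function $\Psi$ is smooth, independent of $m$, and has polynomially bounded derivatives.

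The $u_a$ are independent, and the sizes of the types are fixed multiples of $m$. So the joint cumulants of $S_m$ of order $k$ are constants times $m^{1-k}$. It follows that $\bbE_0S_m$ is constant, and that the central moments of order $k$ are polynomials in $1/m$ of size $O(m^{-k/2})$. Taylor's formula at $\bbE_0S_m$ then expands $\bbE_0\Psi(S_m)$ in integer powers of $1/m$, to any order.

Together with Theorem \ref{thm:expansion}, this gives an expansion of $\bbE h(\xi_\phi)$ in powers of $m^{-1/2}$ with remainder $o(m^{-r})$, for every $r$. The coefficients of such an expansion are unique, so they do not depend on $r$. Taking $r$ large gives the stated remainder. By Proposition \ref{prop:count}, only $\bbE_0Y$ contributes to $c_0$, so $c_0=\Phi(\bar\bbE O_1,\dots,\bar\bbE O_d)$.

A term containing $\kappa_i$ has $w\ge(i-2)/2$, so it affects $c_j$ only if $i\le j+2$. If the law is symmetric, the odd cumulants vanish and $w$ is always an integer. \qed

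\end{document}
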